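# Sharp Gaussian Approximations for the Penalty Level of $\ell_1$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty level of an $\ell_1$-regularized regression should dominate the maximum norm of the score with a prescribed probability. Xie (2020) approximated this level by Gaussian quantiles, with coverage errors involving unspecified constants. We prove two sharp results for this problem. The first is a Bernstein-type inequality whose leading term is the exact Gaussian one. For a regression score whose summands have range at most $B$, the level-$\alpha$ expected shortfall of the normalized maximum exceeds that of its Gaussian analogue by at most $\frac23Bn^{-1/2}\log(2ep/\alpha)$, for every $n$, $p$ and design. The constant $2/3$ is best possible. Versions for general independent vectors and heavy tails give explicit penalty levels with coverage at least $1-\alpha$ in finite samples. The second result is that, under the hypotheses of Xie's approximation theorem, the error $(\log^7(pn)/n)^{1/8}$ can be replaced by its square, and that this rate is optimal for $p\ge n$.

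**Keywords:** penalty level; Gaussian approximation; best constant; expected shortfall; infimal convolution; Stein's method

## 1. Introduction

Estimators with an $\ell_1$ penalty are a standard tool when the number $p$ of covariates exceeds the sample size $n$. Their accuracy depends on the penalty level, which can be tuned by cross-validation or computed from the distribution of the score. This paper studies how accurately a Gaussian calculation determines that level.

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be independent observations from a generalized linear model with parameter $\beta^*$. For a convex loss $L$, consider
$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^p}\{L(\beta)+\lambda\|\beta\|_1\}.$$
The usual oracle inequalities hold when the penalty dominates the score (Bickel et al., 2009; Belloni et al., 2011). Given $c>1$ and $\alpha\in(0,1)$, one therefore wants a small $\lambda$ with
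$$\mathbb P\big(c\|\nabla L(\beta^*)\|_\infty\le\lambda\big)\ge1-\alpha.\tag{1.1}$$
We assume that $\nabla L(\beta^*)=n^{-1}\sum_iW_i$, where the $W_i$ are independent, centered and square integrable. Put
$$S=\frac1{\sqrt n}\sum_{i=1}^nW_i,\qquad Z\sim N(0,\operatorname{Cov}S),\qquad\sigma^2=\max_j\mathbb EZ_j^2>0,\qquad D^4=\frac1n\sum_{i=1}^n\mathbb E\|W_i\|_\infty^4,$$
and let $z_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|Z\|_\infty$.

Xie (2020) studied the levels
$$\widehat\lambda_1=\frac{c\sigma}{\sqrt n}\Phi^{-1}\Big(1-\frac\alpha{2p}\Big),\qquad\widehat\lambda_2=\frac c{\sqrt n}z_{1-\alpha}.$$
The first satisfies (1.1) asymptotically under exponential moments when $\log p=o(n^{1/5})$. The second adapts to correlations. It rests on Xie's Theorem 2.6, which bounds the Kolmogorov distance between $\|S\|_\infty$ and $\|Z\|_\infty$ by $O((\log^7(pn)/n)^{1/8})$ when $D$ and $1/\sigma$ are bounded.

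That theorem comes from Chernozhukov et al. (2013), whose bound has since been improved by Chernozhukov et al. (2022), Gao and Zhang (2026), Lopes and Masini (2026) and others. Three recent results are closest to ours.

- For coordinates that all have unit variance, Chernozhukov et al. (2026) obtain the optimal worst-case orders $(\log^3p/n)^{1/2}$ for bounded summands and $(\log^5p/n)^{1/4}$ under a fourth moment of $\|W_i\|_\infty$. See also arXiv:2612.19649 for the bounded case.
- For bounded standardized coordinates, Su (2027) shows that raising $z_{1-\alpha}$ by a multiple of $\log(2p)/\sqrt n$ guarantees coverage. Under fourth moments, Su finds the optimal excess width $(\log^3p/n)^{1/4}$ for simultaneous confidence intervals. The constants are not numerical.
- When only the largest variance is bounded below, as in Xie's statement, Vijaykumar (2026) obtains the rate $(\log^7p/n)^{1/6}$ for sub-exponential coordinates.

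These results do not say numerically how much must be added to a Gaussian penalty to secure (1.1). Nor do they give the true rate under Xie's hypotheses. We address both questions.

Let $\bar z_{1-\alpha}=\mathbb E[\|Z\|_\infty\mid\|Z\|_\infty\ge z_{1-\alpha}]$, which can be computed from the same simulation as $z_{1-\alpha}$. Suppose that $W_i=x_i\epsilon_i$ with fixed $x_i$, and that each $W_{ij}$ lies in an interval of length $B$. We prove that
$$\widehat\lambda_3=\frac c{\sqrt n}\bar z_{1-\alpha}+\frac{2cB}{3n}\log\frac{2ep}\alpha$$
satisfies (1.1) for all $n$ and $p$. With any constant smaller than $2/3$, the coverage can tend to zero. We also prove
$$\mathbb E\|S\|_\infty\le\mathbb E\|Z\|_\infty+\frac{2B\log(2p)}{3\sqrt n}.$$
The classical Bernstein maximal inequality gives $\sigma\sqrt{2\log(2p)}+B\log(2p)/(3\sqrt n)$ (Boucheron et al., 2013, Chapter 2). Thus replacing its first term by the true Gaussian mean costs exactly a factor two in its second term.

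For the second question, we prove
$$\sup_z\big|\mathbb P(\|S\|_\infty\le z)-\mathbb P(\|Z\|_\infty\le z)\big|\le C\frac D\sigma\Big(\frac{\log^7(3pn)}n\Big)^{1/4},$$
together with a matching lower bound.

Section 2 states the results, Section 3 applies them to specific regressions, and Section 4 concludes. The proofs are in the appendices.

### 1.1. Notations

From now on, $\|\cdot\|$ is the largest absolute entry of a vector or array, and $\|\cdot\|_1$ is the sum of its absolute entries. We write $[n]=\{1,\dots,n\}$, $\mathbb E_n$ for the average over $i\in[n]$, $\mathbf 1$ for the vector of ones, and $\operatorname{osc}(h)=\max_jh_j-\min_jh_j$. A prime denotes transposition, and $C$ denotes absolute constants. Put
$$\ell=\log(2ep/\alpha),\qquad\Lambda=\log(3pn).$$
The expected shortfall of an integrable variable $\xi$ is
$$\operatorname{ES}_\alpha(\xi)=\min_{t\in\mathbb R}\{t+\alpha^{-1}\mathbb E(\xi-t)_+\}$$
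(Rockafellar and Uryasev, 2000). The minimum is attained at a $(1-\alpha)$-quantile. Hence $\mathbb P(\xi>\operatorname{ES}_\alpha(\xi))\le\alpha$ and $\bar z_{1-\alpha}=\operatorname{ES}_\alpha(\|Z\|)$.

## 2. Two sharp Gaussian approximations of the penalty level

Condition (1.1) says that $\mathbb P(\|S\|\le\lambda\sqrt n/c)\ge1-\alpha$. We first construct an explicit level with this property. We then determine the error of the uncorrected level $\widehat\lambda_2$.

### 2.1. Gaussian approximation based on infimal convolution

Fix $d\ge2$ and $\tau>0$. For a positive definite $d\times d$ matrix $\Sigma$ and $G\sim N(0,\Sigma)$, define
$$u_\Sigma(y)=\mathbb E\max_j(y_j+G_j),\qquad F(z)=\tau\log\sum_{j=1}^de^{z_j/\tau},\qquad V_\Sigma(x)=\min_{y\in\mathbb R^d}\{u_\Sigma(y)+F(x-y)\}.$$
The main tool is a quadratic upper bound for $V_\Sigma$ with no third-order remainder.

**Lemma 2.1.** *Let $y$ attain the minimum in $V_\Sigma(x)$, and put $\pi=\nabla u_\Sigma(y)$ and $A=\nabla^2u_\Sigma(y)$. Then, for all $h\in\mathbb R^d$,*
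$$V_\Sigma(x+h)\le V_\Sigma(x)+\pi'h+\tfrac12h'Ah+(\operatorname{osc}(h)-3\tau)_+.$$

The smooth maximum $F$ is familiar from Chatterjee (2005). Infimal convolution with $F$ is a form of entropic regularization. Chernozhukov et al. (2026) use an additive entropy perturbation for a related purpose, namely to absorb Taylor errors. Comparing sums through the functions $(\cdot-t)_+$, as we do next, is classical in one dimension; see Bentkus (2004).

**Theorem 2.2.** *Let $B>0$. Define $K$, $\kappa$ and $R_i$ according to any of the following cases that applies.*

*(a) $W_i=x_i\epsilon_i$ with deterministic $x_i\in\mathbb R^p$ and scalar $\epsilon_i$. Let $I_i$ be deterministic compact intervals with $\|x_i\|\,|I_i|\le B$, and put*
$$K=\tfrac23,\qquad\kappa=1,\qquad R_i=\|x_i\|\operatorname{dist}(\epsilon_i,I_i).$$

*(b) The $W_i$ have a common covariance matrix, as they do when identically distributed. Put*
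$$K=\tfrac23,\qquad\kappa=\Big(1+\frac{4+\log n}{4n}\Big)^{1/2},\qquad R_i=(\|W_i\|-B)_+.$$

*(c) No further assumption is made. Put $K=12$, $\kappa=1$ and $R_i=(\|W_i\|-B)_+$.*

*Let $R=2n^{-1/2}\sum_i\mathbb ER_i$. Then, for all $n,p\ge1$ and $\alpha\in(0,1)$,*
$$\mathbb E\|S\|\le\kappa\,\mathbb E\|Z\|+\frac{KB}{\sqrt n}\log(2p)+R,\tag{2.1}$$
$$\operatorname{ES}_\alpha(\|S\|)\le\kappa\,\bar z_{1-\alpha}+\frac{KB\ell}{\sqrt n}+\frac R\alpha.\tag{2.2}$$

The covariance may be singular, and the variances may be arbitrarily unequal. For bounded summands one can take $R=0$. Lemma 2.1 and Theorem 2.2 are proved in Appendix A. The next result, proved in Appendix B, shows that $2/3$ cannot be lowered, even if one asks only for a bound on the quantile.

**Proposition 2.3.** *Let $\alpha\in(0,1)$ and $0<K<2/3$. In each of cases (a) and (b), there is a sequence of models with $B=1$, $R=0$, $\sigma\le1$ and $\log p\asymp n\to\infty$ such that*
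$$\mathbb P\big(\|S\|\le\kappa\bar z_{1-\alpha}+K\ell/\sqrt n\big)\to0,$$
*and such that (2.1) eventually fails with this $K$. In case (a), the design has entries $\pm1$ and centered columns, and the errors are i.i.d. centered Bernoulli variables. In case (b), the $W_i$ are i.i.d.*

Theorem 2.2 gives a penalty level with no coverage deficit.

**Corollary 2.4.** *For all $n$, $p$ and $\alpha$, condition (1.1) holds for*
$$\widehat\lambda_3=\frac c{\sqrt n}\Big\{\kappa\bar z_{1-\alpha}+\frac{KB\ell}{\sqrt n}+\frac R\alpha\Big\}.$$
*If $D<\infty$, it also holds for*
$$\frac c{\sqrt n}\Big\{\kappa\bar z_{1-\alpha}+K_4D\Big(\frac{\ell^3}{\alpha n}\Big)^{1/4}\Big\},\tag{2.3}$$
*where $K_4=3/2$, $1$ and $8$ in cases (a), (b) and (c), respectively.*

To obtain (2.3), use $(w-B)_+\le27w^4/(256B^3)$ for $w\ge0$. This gives $R\le27\sqrt nD^4/(128B^3)$ in cases (b) and (c). In case (a), symmetric intervals give eight times this bound. Minimizing over $B$ yields the constant $(16K^3)^{1/4}$ in case (a) and $(2K^3)^{1/4}$ otherwise.

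**Remark 2.5.** The new level compares with the earlier ones as follows.

(i) Put $q=\Phi^{-1}(1-\alpha/2p)$. Taking $t=\sigma q$ in the definition of $\operatorname{ES}_\alpha$ and using the Mills ratio bound gives $\bar z_{1-\alpha}\le\sigma(q+1/q)$. Fix $\alpha$ and $\sigma$, and let $n,p\to\infty$. For uniformly bounded summands, $\widehat\lambda_3\le(1+o(1))\widehat\lambda_1$ whenever $\log p=o(n)$. Under Xie's exponential moment condition, the same holds for $\log p=o(n^{1/3})$, by taking $B$ to be a large multiple of $\log(pn)$. For strongly correlated scores, $\widehat\lambda_3$ can be much smaller than $\widehat\lambda_1$.

(ii) Put $\zeta=\Phi^{-1}(1-\alpha)$. Gaussian isoperimetry gives $\mathbb P(\|Z\|>z_{1-\alpha}+\sigma t)\le1-\Phi(\zeta+t)$ for $t\ge0$. Integrating shows that $\bar z_{1-\alpha}\le z_{1-\alpha}+0.8\sigma$ when $\alpha\le1/2$. For such $\alpha$, in case (a) with $R=0$, the smallest level $\lambda^*$ satisfying (1.1) therefore obeys
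$$\lambda^*\le\widehat\lambda_2+\frac{0.8\,c\sigma}{\sqrt n}+\frac{2cB\ell}{3n}.$$
By Proposition 2.3, the constant $2/3$ is optimal here too.

(iii) By Jensen's inequality, $\bar z_{1-\alpha}$ is nondecreasing in $\operatorname{Cov}Z$ for the positive semidefinite order. An upper bound on the covariance is therefore enough to compute a valid level.

### 2.2. Gaussian approximation based on Slepian–Stein interpolation

We now return to the hypotheses of Xie's Theorem 2.6, which involve only $\sigma$ and $D$. The next two results are proved in Appendices C and D.

**Theorem 2.6.** *If $D<\infty$, then for all $n,p\ge1$,*
$$\sup_{z\ge0}\big|\mathbb P(\|S\|\le z)-\mathbb P(\|Z\|\le z)\big|\le C\frac D\sigma\Big(\frac{\Lambda^7}n\Big)^{1/4}.\tag{2.4}$$

**Proposition 2.7.** *For each $\alpha\in(0,1)$ there are positive constants $c_0,D_0,n_0$ with the following property. For all $p\ge n\ge n_0$, there are independent symmetric $W_i$ with $1\le\sigma^2\le2$ and $D\le D_0$ for which the left side of (2.4) is at least*
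$$c_0\min\{1,(\Lambda^7/n)^{1/4}\}.$$
*For these vectors, $\mathbb P(\|S\|\le z_{1-\alpha})\to0$ whenever $n\to\infty$ and $\log^7p/n\to\infty$.*

**Remark 2.8.** Xie's statement bounds only the largest variance from below, although the result from which it is derived requires such a bound for every variance. Theorem 2.6 covers the statement as written. When all variances are bounded below, the smaller order $(\log^5p/n)^{1/4}$ cited in Section 1 is available. Proposition 2.7 shows that this order does not extend to Xie's hypotheses. Rescaling the coordinates is no remedy, because it changes the event in (1.1).

**Corollary 2.9.** *For every $\alpha\in(0,1)$,*
$$\big|\mathbb P\big(c\|\nabla L(\beta^*)\|\le\widehat\lambda_2\big)-(1-\alpha)\big|\le C\frac D\sigma\Big(\frac{\Lambda^7}n\Big)^{1/4}.$$
*If $D/\sigma$ is bounded, the coverage tends to $1-\alpha$ when $\log p=o(n^{1/7})$. It can tend to zero when $\log p/n^{1/7}\to\infty$.*

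By contrast, for fixed $\alpha$ and $D$, the correction inside the braces in (2.3) tends to zero throughout the range $\log p=o(n^{1/3})$.

## 3. Examples

We condition on the design and use case (a). Let $e_1,\dots,e_n$ be independent standard normal variables, and put
$$\bar z^X_{1-\alpha}=\operatorname{ES}_\alpha\Big(\Big\|n^{-1/2}\sum_ix_ie_i\Big\|\Big).$$
This number depends only on the design and on $\alpha$. All guarantees below hold in finite samples.

### 3.1. Example 1: Lasso

Let $y_i=x_i'\beta^*+\sigma_0\epsilon_i$, with independent errors satisfying $\mathbb E\epsilon_i=0$, $\mathbb E\epsilon_i^2=1$ and $\mathbb E\epsilon_i^4\le m_4$. For $L(\beta)=\frac12\mathbb E_n(y_i-x_i'\beta)^2$, the score is $-\sigma_0\mathbb E_n(x_i\epsilon_i)$. By (2.3), condition (1.1) holds for
$$\widehat\lambda^{\rm L}=\frac{c\sigma_0}{\sqrt n}\Big\{\bar z^X_{1-\alpha}+\frac32\Big(\frac{m_4\,\ell^3\,\mathbb E_n\|x_i\|^4}{\alpha n}\Big)^{1/4}\Big\}.$$

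### 3.2. Example 2: Square-root lasso

In the same model, the loss $\{\mathbb E_n(y_i-x_i'\beta)^2\}^{1/2}$ has score $-\mathbb E_n(x_i\epsilon_i)/(\mathbb E_n\epsilon_i^2)^{1/2}$. The common denominator makes the summands dependent, so we treat it separately. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, Chernoff's bound gives
$$\mathbb P(\mathbb E_n\epsilon_i^2\le1-t)\le e^{-nt^2/(2m_4)}.$$
Let $\gamma\in(0,1)$ satisfy $t:=\{2m_4\log(1/\gamma)/n\}^{1/2}<1$. Then the level $\widehat\lambda^{\rm L}/(\sigma_0\sqrt{1-t})$ has coverage at least $1-\alpha-\gamma$. It does not depend on $\sigma_0$.

### 3.3. Example 3: Weighted Poisson regression and logistic regression

Let $y_i$ be Poisson with mean $\mu_i=e^{x_i'\beta^*}$. The weighted loss of Jia et al. (2019) has score $-\mathbb E_n\{x_i(y_i-\mu_i)/\sqrt{\mu_i}\}$. If $\|x_i\|\le B\sqrt{\mu_i}$ for all $i$, then (1.1) holds for
$$\widehat\lambda^{\rm P}=\frac c{\sqrt n}\bar z^X_{1-\alpha}+\frac{2cB\ell}{3n}.$$
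To see this, replace $y_i$ by a sum of $k$ independent Bernoulli$(\mu_i/k)$ variables. Apply (2.2) to the resulting $nk$ summands, with bound $B\sqrt k$ and $R=0$, and use Remark 2.5(iii). As $k\to\infty$, the binomial laws converge to the Poisson laws together with their first moments, so the expected shortfalls converge.

For the logistic likelihood, the errors $y_i-\mathbb Ey_i$ have range $1$ and variance at most $1/4$. Hence
$$\widehat\lambda^{\rm logit}=\frac c{2\sqrt n}\bar z^X_{1-\alpha}+\frac{2c\ell}{3n}\max_i\|x_i\|$$
satisfies (1.1) for every design and every $\beta^*$. This level contains no unknown quantity.

## 4. Conclusion

We have found the best constant in a one-sided Gaussian comparison for the maximum of a regression score or of an i.i.d. sum. It yields explicit penalty levels that adapt to correlations and are valid in finite samples. We have also found the optimal rate in Xie's approximation theorem under its stated hypotheses.

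The level $\widehat\lambda_3$ is conservative, since it uses a tail mean in place of a quantile; Remark 2.5(ii) bounds this cost. We do not know whether the constant $12$ for general independent vectors can be reduced to $2/3$.

## Appendix A. Proof of Theorem 2.2

### A.1. Preliminaries

The function $u_\Sigma(y)$ is smooth in $(\Sigma,y)$ and convex in $y$. It satisfies $u_\Sigma(y+s\mathbf1)=u_\Sigma(y)+s$. Its gradient is the strictly positive probability vector
$$\pi_j(y)=\mathbb P(y_j+G_j\ge y_l+G_l\text{ for all }l).$$
Since $\pi_j$ is nonincreasing in $y_l$ for $l\ne j$, the Hessian $A$ has nonpositive off-diagonal entries. Also $A\mathbf1=0$. Thus
$$(Av)_j=\sum_{l\ne j}|A_{jl}|(v_j-v_l),\qquad h'Ah=\sum_{j<l}|A_{jl}|(h_j-h_l)^2.\tag{A.1}$$
For $v$ with positive entries, expanding the squares gives the discrete Picone identity
$$h'Ah-\sum_j\frac{h_j^2}{v_j}(Av)_j=\sum_{j<l}|A_{jl}|v_jv_l\Big(\frac{h_j}{v_j}-\frac{h_l}{v_l}\Big)^2\ge0.\tag{A.2}$$

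Each $\pi_j$ is the convolution of a Gaussian density with the indicator of a convex cone. It is therefore log-concave (Prékopa, 1973), and so
$$\log\pi_j(y+v)\le\log\pi_j(y)+\frac{(A(y)v)_j}{\pi_j(y)}\qquad(v\in\mathbb R^d).\tag{A.3}$$

The function $y\mapsto u_\Sigma(y)+F(x-y)$ is invariant under adding multiples of $\mathbf1$. It is at least $\max_jy_j+\max_j(x_j-y_j)$. On $\mathbf1^\perp$ it is therefore coercive, and its Hessian there is positive definite because that of $F$ is. Hence the minimizer is unique up to multiples of $\mathbf1$. Normalize it by $F(x-y)=0$. By the implicit function theorem, it is smooth in $(\Sigma,x)$. The first-order condition is
$$x=y+\tau\log\pi(y),\tag{A.4}$$
with the logarithm taken coordinatewise. The envelope theorem and the heat equation give, for symmetric $H$,
$$\nabla V_\Sigma(x)=\pi(y),\qquad\frac d{dt}V_{\Sigma+tH}(x)\Big|_{t=0}=\tfrac12\operatorname{tr}(A(y)H).\tag{A.5}$$
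In particular, $V_\Sigma(x)$ is $1$-Lipschitz in $x$ for $\|\cdot\|$ and nondecreasing in $\Sigma$. Moreover, $V_\Sigma(x+s\mathbf1)=V_\Sigma(x)+s$ and $V_\Sigma(x)\ge\max_jx_j$.

### A.2. Proof of Lemma 2.1

First suppose that $h\in(0,3\tau]^d$. Put
$$\Pi=\operatorname{diag}(\pi),\qquad v=(\Pi+\tau A)^{-1}\Pi h,\qquad a=\Pi^{-1}Av.$$
Then $h=v+\tau a$. By (A.1), $a_j\ge0$ at an index maximizing $v_j$, and $a_j\le0$ at an index minimizing it. Consequently $v\in(0,3\tau]^d$.

Write $\psi(a)=\int_0^1e^{sa}\,ds$. Since $v_j>0$, (A.3) gives
$$u_\Sigma(y+v)-u_\Sigma(y)=\int_0^1\sum_jv_j\pi_j(y+sv)\,ds\le\sum_j\pi_jv_j\psi(a_j).$$
By (A.4) and $\log t\le t-1$,
$$F(x-y+\tau a)-F(x-y)=\tau\log\sum_j\pi_je^{a_j}\le\sum_j\pi_j\tau a_j\psi(a_j).$$
Using $y+v$ as a candidate in the definition of $V_\Sigma(x+h)$, we obtain
$$V_\Sigma(x+h)-V_\Sigma(x)\le\sum_j\pi_jh_j\psi(a_j).\tag{A.6}$$

We claim that
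$$\psi(a_j)\le1+\frac{a_jh_j}{2v_j}.\tag{A.7}$$
If $a_j\ge0$, then $0<v_j/h_j=1-\tau a_j/h_j\le1-a_j/3$. Since $(k+1)!\ge2\cdot3^{k-1}$,
$$\psi(a_j)-1=\sum_{k\ge1}\frac{a_j^k}{(k+1)!}\le\frac{a_j}{2(1-a_j/3)}\le\frac{a_jh_j}{2v_j}.$$
If $a_j<0$, then $h_j/v_j=1+\tau a_j/v_j\le1+a_j/3$. Since $e^t\le1+t+t^2/2$ for $t\le0$,
$$\psi(a_j)-1\le\frac{a_j}2\Big(1+\frac{a_j}3\Big)\le\frac{a_jh_j}{2v_j}.$$
This proves (A.7). As $\pi_ja_j=(Av)_j$, inequalities (A.6), (A.7) and (A.2) yield
$$V_\Sigma(x+h)-V_\Sigma(x)\le\pi'h+\tfrac12h'Ah.$$
By continuity, this holds for all $h\in[0,3\tau]^d$.

For general $h$, adding a multiple of $\mathbf1$ changes both sides of the lemma equally. We may therefore assume $\min_jh_j=0$. Let $\bar h_j=\min(h_j,3\tau)$. Then $\|h-\bar h\|=(\operatorname{osc}(h)-3\tau)_+$ and $\pi'\bar h\le\pi'h$. Also $\bar h'A\bar h\le h'Ah$ by (A.1). The bound for $\bar h$ and the Lipschitz property finish the proof. ∎

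### A.3. Replacing one summand

The first lemma handles scalar errors without any loss in the constant.

**Lemma A.1.** *Let $w(t,s)$ be smooth on a neighborhood of $[0,\infty)\times\mathbb R$. Suppose that*
$$w(t,s+k)\le w(t,s)+kw_s(t,s)+k^2w_t(t,s)\tag{A.8}$$
*for all $t\ge0$, $s\in\mathbb R$ and $|k|\le r$. If $\epsilon$ takes values in an interval of length $r$, then $\mathbb Ew(0,\epsilon)\le w(\operatorname{Var}\epsilon,\mathbb E\epsilon)$.*

*Proof.* We may assume $r>0$. Replace $w$ by $w+\gamma t$, and let $\gamma\downarrow0$ at the end. We may then assume that (A.8) is strict for $k\ne0$ and that $w_{ss}<2w_t$. By continuity, it suffices to consider laws on a fixed finite set of diameter at most $r$. Among them, let $\mu$ minimize
$$\Theta(\mu)=w(\operatorname{Var}\mu,\operatorname{mean}\mu)-\int w(0,s)\,d\mu(s).$$
Since $\Theta$ vanishes at point masses, it suffices to show that $\mu$ is a point mass.

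Suppose not. Let $m$ and $t$ be its mean and variance, and let $s_-<s_+$ be the extreme points of its support. Then $0<t\le(s_+-s_-)^2/4$.

If the last inequality is strict, two laws on $\{s_-,s_+\}$ have variance $t$, and their means differ. One of them, say $\nu$, has mean $m+k$ with $0<|k|\le r$. For small $\theta$ of either sign, $\mu+\theta(\nu-\mu)$ is a probability law with mean $m+\theta k$ and variance $t+\theta(1-\theta)k^2$. Stationarity at $\theta=0$ gives
$$\int w(0,s)\,d(\nu-\mu)(s)=kw_s(t,m)+k^2w_t(t,m).$$
Hence
$$\Theta(\nu)-\Theta(\mu)=w(t,m+k)-w(t,m)-kw_s(t,m)-k^2w_t(t,m)<0,$$
which contradicts minimality.

If $t=(s_+-s_-)^2/4$, then $\mu$ is uniform on $\{s_-,s_+\}$. The law on these two points with mean $m+k$ has variance $t-k^2$ and is affine in $k$. Along this family, the second derivative of $\Theta$ at $k=0$ is $w_{ss}-2w_t<0$. This again contradicts minimality. ∎

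The second lemma handles arbitrary vectors.

**Lemma A.2.** *Let $X$ be centered and take values in a set of $\|\cdot\|$-diameter at most $\tau/6$. Then $\mathbb EV_\Sigma(x+X)\le V_{\Sigma+\operatorname{Cov}X}(x)$.*

*Proof.* Let $y$ be the normalized minimizer at $x+X$, and put $\pi=\pi(y)$ and $A=A(y)$. We first prove
$$\mathbb E[\pi'X]\le\mathbb E\operatorname{tr}(A\operatorname{Cov}X).\tag{A.9}$$
Use stars for the corresponding objects built from an independent copy $X^*$.

If $j$ maximizes $y_j-y_j^*$, then $\pi_j\ge\pi_j^*$. By (A.4), $y_j-y_j^*\le X_j-X_j^*$ for this $j$. By symmetry, $\|y-y^*\|\le\|X-X^*\|\le\tau/6$. Put $\tilde y=y-\mathbb Ey$ and
$$U=2X-\tilde y=X+\tau(\log\pi-\mathbb E\log\pi).$$
Then $\mathbb EU=0$ and $\|U\|\le\tau/2$.

Let $r=\pi-\pi^*-A^*(y-y^*)$. By (A.3),
$$r_j\le\pi_j-\pi_j^*-\pi_j^*\log(\pi_j/\pi_j^*).$$
The right sides are nonnegative, and their sum is the relative entropy $\mathrm{KL}(\pi^*\|\pi)$. Since $\sum_jr_j=0$, it follows that $\|r\|_1\le2\,\mathrm{KL}(\pi^*\|\pi)$.

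Positive semidefiniteness gives $X'A^*X\ge2X'A^*\tilde y-\tilde y'A^*\tilde y=U'A^*\tilde y$. Since $U$ is centered and independent of the starred variables,
$$\begin{aligned}\mathbb E[X'A^*X]&\ge\mathbb E[U'A^*(y-y^*)]=\mathbb E[U'\pi]-\mathbb E[U'r]\\&\ge\mathbb E[\pi'X]+\tau\,\mathbb E\,\mathrm{KL}(\pi\|\pi^*)-\tau\,\mathbb E\,\mathrm{KL}(\pi^*\|\pi).\end{aligned}$$
The last two terms cancel by exchangeability. This proves (A.9).

Now let $f(t)=\mathbb EV_{\Sigma+(1-t)\operatorname{Cov}X}(x+\sqrt tX)$. By (A.5), for $0<t<1$,
$$2t\,\frac{df}{dt}=\mathbb E[\pi'\sqrt tX]-\mathbb E\operatorname{tr}\big(A\operatorname{Cov}(\sqrt tX)\big),$$
where $\pi$ and $A$ now correspond to the current covariance and point. This is nonpositive by (A.9) applied to $\sqrt tX$. Thus $f(1)\le f(0)$. ∎

### A.4. Completion of the proof

Take $d=2p+1$ and $\tau=KB/\sqrt n$. Put
$$X_i=n^{-1/2}(0,W_i',-W_i')',\qquad\Sigma_i=\operatorname{Cov}X_i,\qquad\widetilde Z=(0,Z',-Z')'.$$
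We show that, for all $x,y\in\mathbb R^d$,
$$\mathbb E\max_j\Big(x+\sum_iX_i\Big)_j\le\mathbb E\max_j(y+\kappa\widetilde Z)_j+F(x-y)+R.\tag{A.10}$$

*Cases (a) and (c).* In case (a), write $X_i=h\epsilon_i$, so that $|I_i|\operatorname{osc}(h)\le2B/\sqrt n=3\tau$. Let $\bar\epsilon_i$ be the projection of $\epsilon_i$ onto $I_i$, and put $\bar X_i=h\bar\epsilon_i$. By Lemma 2.1 and (A.5), the function $w(t,s)=V_{\Sigma+thh'}(x+sh)$ satisfies (A.8) with $r=|I_i|$. Thus Lemma A.1 applies to $\bar\epsilon_i-\mathbb E\bar\epsilon_i$.

In case (c), put $\bar X_i=X_i\min(1,B/\|W_i\|)$. Its values lie in a set of diameter $2B/\sqrt n=\tau/6$. Thus Lemma A.2 applies to $\bar X_i-\mathbb E\bar X_i$.

In both cases $\operatorname{Cov}\bar X_i\preceq\Sigma_i$, and
$$\mathbb E\|X_i-(\bar X_i-\mathbb E\bar X_i)\|\le2\,\mathbb E\|X_i-\bar X_i\|=2n^{-1/2}\mathbb ER_i.$$
Therefore, for every $x$ and every positive definite $\Sigma$,
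$$\mathbb EV_\Sigma(x+X_i)\le V_{\Sigma+\Sigma_i}(x)+2n^{-1/2}\mathbb ER_i.$$
Start with $\Sigma=\varepsilon I$ and apply this inequality to each summand in turn, using independence. The left side of (A.10) is then at most $V_{\varepsilon I+\sum_i\Sigma_i}(x)+R$. Use $y$ as a candidate in the minimum and let $\varepsilon\downarrow0$. This proves (A.10).

*Case (b).* Put $H=\Sigma_1+\varepsilon I$ and $V^{(s)}=V_{s^2H}$ for $s>0$. For $G\sim N(0,H)$, the function $\mathbb E\max_j(y_j+sG_j)+F(x-y)$ is jointly convex in $(s,y)$. Hence $V^{(s)}(x)$ is convex in $s$. By (A.5), its derivative is $s\operatorname{tr}(AH)$. Lemma 2.1 now gives
$$\mathbb EV^{(s)}(x+X_i)-2n^{-1/2}\mathbb ER_i\le V^{(s)}(x)+\frac1{2s}\partial_sV^{(s)}(x)\le V^{(s+1/(2s))}(x).$$
Take $s_0=2^{-1/2}$ and $s_{k+1}=s_k+1/(2s_k)$. Then $s_1^2=2$ and $s_{k+1}^2=s_k^2+1+1/(4s_k^2)$. It follows that $s_k^2\ge k+1$ for $k\ge1$, and hence
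$$s_n^2\le n+1+\tfrac14\log n=n\kappa^2.$$
Iterating as before and letting $\varepsilon\downarrow0$ proves (A.10).

Finally, take $y=(0,-t,\dots,-t)'$ and $x=(0,-t-s,\dots,-t-s)'$ in (A.10). For all real $s$ and $t$, this gives
$$\mathbb E(\|S\|-t-s)_+\le\mathbb E(\kappa\|Z\|-t)_++\tau\log(1+2pe^{-s/\tau})+R.$$
For (2.1), set $t=0$, add $s$ to both sides, and let $s\to-\infty$. For (2.2), set $s=\tau\log(2p/\alpha)$, so that the logarithmic term is at most $\tau\alpha$. Then divide by $\alpha$, add $t+s$, and minimize over $t$. ∎

## Appendix B. Proof of Proposition 2.3

Let $\xi_1,\dots,\xi_N$ be independent centered Poisson variables with integer parameter $\nu$, and put $H(t)=(1+t)\log(1+t)-t$. Fix $t>0$, take $N=\lceil e^{\nu H(t)}\rceil$, and let $\nu\to\infty$. For $0<s<t$, Cramér's theorem gives
$$N\,\mathbb P(\xi_1>\nu s)=e^{\nu(H(t)-H(s)+o(1))}\to\infty.$$
Since $\xi_l\ge-\nu$, this implies $\liminf\nu^{-1}\mathbb E\max_l\xi_l\ge t$. Consequently
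$$\liminf_{\nu\to\infty}\frac{\mathbb E\max_l\xi_l-\sqrt{2\nu\log N}}{\log N}\ge\frac{t-\sqrt{2H(t)}}{H(t)}.$$
The right side tends to $1/3$ as $t\downarrow0$, because $H(t)=t^2/2-t^3/6+O(t^4)$. We can therefore fix $\nu$ and $N\ge2$ with
$$2\,\mathbb E\max_{l\in[N]}\xi_l>2\sqrt{2\nu\log N}+K\log N.\tag{B.1}$$
For a sufficiently large fixed $k$, (B.1) also holds for centered Binomial$(k,\nu/k)$ variables.

Let $m\to\infty$, put $p=N^m$, and index the columns by $j\in[N]^m$. Define $M=m(2N-2)$ rows $a_r\in\{-1,1\}^p$ as follows. For each $(g,l)\in[m]\times[N]$, take the row with entries $2\cdot1\{j_g=l\}-1$. Add $m(N-2)$ rows of ones. Then $\sum_ra_r=0$.

Attach i.i.d. centered variables $\xi_r$ of variance at most $\nu$ to the rows. We have
$$\Big(\sum_ra_r\xi_r\Big)_j=2\sum_{g=1}^m\xi_{g,j_g}+\zeta,$$
where $\zeta$ does not depend on $j$ and $\mathbb E\zeta^2\le M\nu$. For the Poisson or binomial variables above, the law of large numbers gives
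$$\Big\|\sum_ra_r\xi_r\Big\|\ge2\sum_{g=1}^m\max_l\xi_{g,l}+\zeta=2m\,\mathbb E\max_l\xi_l+o_{\mathbb P}(m).\tag{B.2}$$

For Gaussian $\xi_r$, the mean of the norm is at most $2\sqrt{2m\nu\log(2p)}+\sqrt{M\nu}$. Its variance is at most $M\nu$ by the Gaussian Poincaré inequality. Since $\operatorname{ES}_\alpha(\xi)\le\mathbb E\xi+\alpha^{-1}(\operatorname{Var}\xi)^{1/2}$, both its mean and its expected shortfall are at most
$$2m\sqrt{2\nu\log N}+o(m).\tag{B.3}$$

For case (a), repeat each row $k$ times and use centered Bernoulli$(\nu/k)$ errors. Then $n=Mk$ and $\sqrt nS=\sum_ra_r\xi_r$ with centered binomial $\xi_r$.

For case (b), take $n=M\nu$ and draw the $W_i$ independently and uniformly from the $M$ rows. They are centered, and $\operatorname{Cov}(\sqrt nS)=\nu\sum_ra_ra_r'$. Replacing the number of draws by an independent Poisson$(n)$ variable changes the sum by $O_{\mathbb P}(\sqrt m)$ in norm. Because $\sum_ra_r=0$, the new sum is $\sum_ra_r\xi_r$ with independent centered Poisson $\xi_r$.

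In both cases $B=1$, $R=0$, $\sigma\le1$, $\kappa\to1$ and $\ell=m\log N+O(1)$. The assertions follow from (B.1)–(B.3). ∎

## Appendix C. Proof of Theorem 2.6

We use the following density bound.

**Lemma C.1** (Vijaykumar, 2026, Proposition 5). *Let $Z$ be a centered Gaussian vector in $\mathbb R^p$, $p\ge3$, with largest coordinate variance $\sigma^2>0$. Then $\|Z\|$ has a density bounded by $4\log(2p)/\sigma$.*

After repeating coordinates if necessary, this gives the bound $C\Lambda/\sigma$ for every $p$. The argument below uses the interpolation of Chernozhukov et al. (2013) and a recursion for boundary probabilities, as in Chernozhukov et al. (2022). It needs anti-concentration only for centered maxima. Third moments are handled by a Gaussian matrix; related devices appear in Gao and Zhang (2026) and Chernozhukov et al. (2026).

**Setup.** Put $d=2p$, $X_i=n^{-1/2}(W_i',-W_i')'$, $\Sigma_i=\operatorname{Cov}X_i$, $T_i=\mathbb EX_i^{\otimes3}$ and $T=\sum_iT_i$. Define
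$$b=\sum_i\mathbb E\|X_i\|^4=\frac{D^4}n,\qquad\tau=(b/\Lambda)^{1/4},\qquad\eta=K_0\tau\Lambda,$$
where $K_0\ge2$ will be chosen below. Until then, no constant depends on $K_0$.

Let $(G,\Gamma)$ be centered, jointly Gaussian and independent of the $X_i$, with the same covariance as $\sum_i(X_i,X_iX_i'-\Sigma_i)$. Then
$$\mathbb E[G_j\Gamma_{kl}]=T_{jkl},\qquad\operatorname{Var}\Gamma_{kl}\le b.$$
Write $M(y)=\max_jy_j$ and set
$$Y_t=\sqrt t\sum_iX_i+\sqrt{1-t}\,G,\qquad Y_t^i=Y_t-\sqrt tX_i,\qquad\rho=\sup_{t\in[0,1],\,z\in\mathbb R}\mathbb P(z<M(Y_t)\le z+\eta).$$
Let $\rho_0$ be the same supremum restricted to $t=0$. Since $\mathbb P(\|X_i\|>\eta)\le b/\eta^4\le1/2$, independence gives
$$\mathbb P(z<M(Y_t^i)\le z+\eta)\le2\,\mathbb P(z-\eta<M(Y_t)\le z+2\eta)\le6\rho.\tag{C.1}$$

**Smoothing.** Fix a smooth function $\chi$ with $1_{(-\infty,0]}\le\chi\le1_{(-\infty,1]}$. With $F$ as in Section 2.1, let $\phi(y)=\chi((F(y)-z)/\eta)$. Since $M\le F\le M+\eta$,
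$$1\{M\le z-\eta\}\le\phi\le1\{M\le z+\eta\}.\tag{C.2}$$
The tensor $\tau^{k-1}\nabla^kF$ is the $k$th cumulant of a random standard basis vector. Hence $\|\nabla^kF\|_1\le C\tau^{1-k}$ for $1\le k\le4$. As $\tau\le\eta$, the chain rule gives
$$\|\nabla^k\phi(y)\|_1\le C\eta^{-1}\tau^{1-k}\,1\{|M(y)-z|\le\eta\},\qquad1\le k\le4.\tag{C.3}$$

For $k=1,2,3$, define
$$\mathcal R_k(y,x)=\nabla^k\phi(y+x)-\sum_{l=0}^{3-k}\frac1{l!}\nabla^{k+l}\phi(y)[x^{\otimes l}],$$
where brackets denote contraction. We claim that, for every deterministic $x$,
$$\mathbb E\|\mathcal R_k(Y_t^i,x)\|_1\le C\rho\,\eta^{-1}\tau^{-3}\|x\|^{4-k}.\tag{C.4}$$
If $\|x\|\le\eta$, this follows from Taylor's formula, (C.3) and (C.1). If $\|x\|>\eta$, bound the terms of $\mathcal R_k$ separately. By (C.3) and (C.1), their total is at most
$$C\rho\,\eta^{-1}\tau^{1-k}\Big\{\frac{\|x\|}\eta+\sum_{l=0}^{3-k}\Big(\frac{\|x\|}\tau\Big)^l\Big\}.$$
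This implies (C.4), because $\|x\|>\eta\ge\tau$.

**Interpolation.** For $0<t<1$, Gaussian integration by parts gives
$$2\frac d{dt}\mathbb E\phi(Y_t)=\sum_i\big\{t^{-1/2}\mathbb E\nabla\phi(Y_t)[X_i]-\mathbb E\nabla^2\phi(Y_t)[\Sigma_i]\big\}.$$
Put $\omega_i=\rho\eta^{-1}\tau^{-3}\mathbb E\|X_i\|^4$. Apply (C.4) conditionally on $X_i$, with $x=\sqrt tX_i$. Using $\mathbb EX_i=0$ and Hölder's inequality, we obtain
$$\begin{aligned}t^{-1/2}\mathbb E\nabla\phi(Y_t)[X_i]&=\mathbb E\nabla^2\phi(Y_t^i)[\Sigma_i]+\tfrac{\sqrt t}2\mathbb E\nabla^3\phi(Y_t^i)[T_i]+O(\omega_i),\\\mathbb E\nabla^2\phi(Y_t)[\Sigma_i]&=\mathbb E\nabla^2\phi(Y_t^i)[\Sigma_i]+O(\omega_i),\\\mathbb E\nabla^3\phi(Y_t)[T_i]&=\mathbb E\nabla^3\phi(Y_t^i)[T_i]+O(\omega_i).\end{aligned}$$
Since $\sum_i\omega_i=\rho/K_0$, it follows that
$$2\frac d{dt}\mathbb E\phi(Y_t)=\tfrac{\sqrt t}2\mathbb E\nabla^3\phi(Y_t)[T]+O(\rho/K_0).\tag{C.5}$$

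A second integration by parts gives
$$\sqrt{1-t}\;\mathbb E\nabla^3\phi(Y_t)[T]=\mathbb E\nabla^2\phi(Y_t)[\Gamma].$$
Also $\mathbb E(\|\Gamma\|-3\sqrt{b\Lambda})_+\le d^2\sqrt b\,e^{-9\Lambda/2}\le\sqrt b/n$. Thus (C.3) yields
$$|\mathbb E\nabla^2\phi(Y_t)[\Gamma]|\le\frac{C\sqrt{b\Lambda}}{\eta\tau}\Big(\rho+\frac1n\Big)=\frac C{K_0}\Big(\rho+\frac1n\Big).$$
The function $(1-t)^{-1/2}$ is integrable on $(0,1)$. Integrating (C.5), we find an absolute constant $C_0$ such that, for all $t$ and $z$,
$$|\mathbb E\phi(Y_t)-\mathbb E\phi(G)|\le\frac{C_0}{K_0}\Big(\rho+\frac1n\Big).$$

**Recursion.** Let $\Delta=\sup_{t,z}|\mathbb P(M(Y_t)\le z)-\mathbb P(M(G)\le z)|$. By (C.2) and the definition of $\rho$,
$$\Delta\le2\rho_0+\frac{C_0}{K_0}\Big(\rho+\frac1n\Big),\qquad\rho\le\rho_0+2\Delta.$$
Taking $K_0=\max(2,4C_0)$ gives $\Delta\le C(\rho_0+1/n)$. By Lemma C.1,
$$\rho_0\le\frac{C\eta\Lambda}\sigma\le C\frac D\sigma\Lambda^{7/4}n^{-1/4}.$$
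Since $D\ge\sigma$, the term $1/n$ is absorbed. Finally, $M(Y_1)=\|S\|$, and $M(G)$ has the law of $\|Z\|$. ∎

## Appendix D. Proof of Proposition 2.7

The example combines the highly concentrated maximum in Vijaykumar (2026, Remark 1) with a small non-Gaussian perturbation. Nearly identical coordinates also underlie lower bounds in Chernozhukov et al. (2026).

Choose $a\ge1$ with $2\Phi(a)-1>1-\alpha$. Put
$$m=\min\{n,\lfloor\tfrac12\log_2(p-1)\rfloor\},\qquad\delta=(nm)^{-1/4}.$$
Let $g_{ij}$ be standard normal variables and $r_i$ uniform signs, all independent. Define $W_{i,0}=g_{i0}$ and
$$W_{i,(j,k)}=\frac{a\,g_{ij}}{\sqrt m}+\Big(\frac nm\Big)^{1/4}k_ir_i\,1\{i\le m\},\qquad j\in[2^m],\ k\in\{-1,1\}^m.$$
These are $1+4^m\le p$ coordinates. Set the others to zero.

For large $n_0$, we have $\sigma^2=\max\{1,a^2/m+\sqrt{m/n}\}\in[1,2]$. Since $\mathbb E\max_{j\in[2^m]}g_{ij}^4\le Cm^2$, we also have $D\le Ca$. Maximizing over $k$ shows that
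$$\|S\|\overset d=\max(|g_0|,\,U+\delta m),\qquad\|Z\|\overset d=\max(|g_0|,\,U+\delta\zeta).$$
Here $U=am^{-1/2}\max_{j\in[2^m]}|g_j|$ and $\zeta=\sum_{i\le m}|e_i|$, with all $g_j$ and $e_i$ independent standard normal variables.

By the Gumbel limit theorem, there are numbers $\mu_m\to a\sqrt{2\log2}>a$ such that $m(U-\mu_m)$ is tight. Choose $K_1$ with $\mathbb P(|U-\mu_m|\le K_1/m)\ge0.9$ for all $m$. Let $P_J$ be the projection onto the interval
$$J=[\mu_m-K_1/m,\ \mu_m+K_1/m+\delta m].$$
It is nondecreasing and $1$-Lipschitz. Since $\mathbb E\zeta=m\sqrt{2/\pi}<0.8m$,
$$\mathbb EP_J(U+\delta m)-\mathbb EP_J(U)\ge0.9\,\delta m,\qquad\mathbb EP_J(U+\delta\zeta)-\mathbb EP_J(U)\le0.8\,\delta m.$$
Subtracting gives
$$\int_J\{\mathbb P(U+\delta\zeta\le z)-\mathbb P(U+\delta m\le z)\}\,dz\ge0.1\,\delta m.$$
For large $n_0$, we have $\mathbb P(|g_0|\le z)\ge1/2$ on $J$. The left side of (2.4) is therefore at least
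$$\frac{0.05\,\delta m^2}{2K_1+\delta m^2}.$$
Now $\delta m^2=(m^7/n)^{1/4}$, and $m\asymp\min(n,\Lambda)$ for $p\ge n\ge n_0$. This proves the lower bound.

Finally, suppose that $n\to\infty$ and $\log^7p/n\to\infty$. Then $\delta m^2\to\infty$, so $U-\mu_m=o_{\mathbb P}(\delta m)$. Also $\zeta/m\to\sqrt{2/\pi}$ in probability. Hence
$$\liminf\mathbb P(\|Z\|\le\mu_m+0.9\,\delta m)\ge2\Phi(a)-1>1-\alpha.$$
Thus eventually $z_{1-\alpha}\le\mu_m+0.9\,\delta m$, and
$$\mathbb P(\|S\|\le z_{1-\alpha})\le\mathbb P(U\le\mu_m-0.1\,\delta m)\to0.\qquad∎$$

## References

Belloni, A., Chernozhukov, V., Wang, L., 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 791–806.

Bentkus, V., 2004. On Hoeffding's inequalities. *Ann. Probab.* 32, 1650–1673.

Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

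Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Chatterjee, S., 2005. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2022. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2562–2586.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Gao, Z., Zhang, W., 2026. Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

Jia, J., Xie, F., Xu, L., 2019. Sparse Poisson regression with penalized weighted score function. *Electron. J. Stat.* 13, 2898–2920.

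Lopes, M.E., Masini, R., 2026. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Prékopa, A., 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Rockafellar, R.T., Uryasev, S., 2000. Optimization of conditional value-at-risk. *J. Risk* 2, 21–41.

Su, Z.-Y., 2027. Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

*The optimal rate in the high-dimensional central limit theorem for rectangles*, 2026. arXiv:2612.19649.

Vijaykumar, S., 2026. A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

Xie, F., 2020. Estimating the penalty level of $\ell_1$-minimization via two Gaussian approximation methods. arXiv:2002.07433.
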